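# TQR: Thresholded Q-Value Ratios for Coordination in Cooperative Games with Many Optimal Joint Actions

Claude

*Autonomous unpublished manuscript*

In the EAQR algorithm of Zhang and Wang, each agent estimates how likely each of its actions is to yield the maximal team reward and acts in proportion to these estimates. The mean dynamics of EAQR can fail when several joint actions are optimal. We study a variant, thresholded Q-value ratios (TQR), which has a threshold parameter κ and private action weights. For deterministic rewards, we bound the κ needed to remove every stable suboptimal equilibrium of the mean dynamics without exploration. If the reward is a sum of pairwise terms on a graph of maximum degree Δ, then κ ≥ 2Δ + 3 suffices, whatever the numbers of agents and actions. The resulting sensitivity to Q-values is of optimal order among smooth monotone rules that treat actions symmetrically, and all such rules fail in one three-agent game. With random weights and boundedly many actions, TQR handles interactions of any order with any prescribed probability below one. For n agents, the κ required lies between orders $n^{1/6}$ and $n^{1/3}$ at fixed degree Δ ≥ 2, and between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$ in general. Under the sufficient conditions and with generic weights, almost every trajectory that starts with a positive chance of the maximal reward plays only optimal joint actions after a finite time. We extend this to sufficiently small exploration rates and, without exploration, to finite-horizon games with deterministic transitions.

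## 1. Introduction

In multiagent reinforcement learning, an independent learner observes the team reward and its own action, and it stores one value per action. Such learners avoid the joint action space, but they face two obstacles [2]. They may settle at a suboptimal equilibrium. They may also combine components of different optimal joint actions.

Both obstacles can be overcome with additional information or memory. Wang and Sandholm [3] let the agents observe joint actions. Lauer and Riedmiller [4] solve deterministic games by having each agent remember its part of the first optimal joint action found. Yongacoglu et al. [5] use baseline policies and exploration phases.

Much less is known when the strategy is simply a continuous function of the current values. Results for such rules give convergence to perturbed equilibria [6], weakly stable equilibria [7], or Nash equilibria [8], none of which need be optimal. Li et al. [9] exhibit suboptimal attractors of independent gradient learners even with two agents and deterministic rewards.

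One line of work attacks the first obstacle by learning the frequency of the maximal reward in place of the mean reward [10–12]. EAQR [1] belongs to this line. Zhang and Wang show that only optimal joint actions are stable in its model without exploration, provided that there are at least three agents and no two optimal joint actions share a component. They also give two-agent games in which EAQR can fail, and they ask for an exploration method that can be proved correct in general.

This paper gives such a method for deterministic rewards, at the level of the mean dynamics used in [1]. TQR keeps the Q-values of EAQR and subtracts a threshold before taking ratios. Its parameter κ measures how sharply an agent responds to relative differences between Q-values, and hence how sensitive it is to estimation error. Our main finding is that the sharpness required depends on how the agents interact, as Table 1 shows. No restriction is placed on the number of optimal joint actions, their overlaps, or the reward gaps.

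| Games | Weights | Sufficient κ | Necessary κ |
|---|---|---|---|
| Two-agent or supermodular | any | 3 | |
| Pairwise, degree Δ | any | 2Δ + 3 | (Δ − 1)/2 for odd Δ and equal weights |
| Fixed degree Δ ≥ 2 | random | $O(n^{1/3})$ | $\Omega(n^{1/6})$ |
| Arbitrary | random | $2^{O(n)}$ | $2^{\Omega(\sqrt n)}$ |

Table 1: Values of κ that exclude stable suboptimal equilibria. The last two rows concern games with at most n agents and boundedly many actions per agent, with the weights of Theorem 2 and a fixed failure probability below 1/2.

Several ingredients have precedents.

- The threshold resembles sparsemax [14].
- The equilibrium equations of EAQR are those of the higher-order power method [15], and its stability test turns out to be a spectral independence condition in the sense of [16].
- Stability has been used before to constrain pairs of actions, by Kleinberg et al. [7] and in Bomze's regularization of the clique problem [17].
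- The duality between pair marginals and quadratic functions is used by Austrin and Håstad [18].
- Our genericity argument follows Harsanyi [19], and Lemma 3 follows the pattern of the Alexandrov–Bakelman–Pucci estimate.

To our knowledge, the bounds in Table 1 are new.

Section 2 defines the games, and Section 3 presents TQR. Section 4 analyzes its dynamics in repeated games. Section 5 treats stochastic games, and Section 6 concludes.

## 2. Preliminaries of Stochastic Games and Repeated Games

*2.1. Stochastic Games.* There are $n\ge2$ agents. Agent $i$ has a finite action set $A_i$ of size at most $m$. We write $A=\prod_iA_i$ and $M=\sum_i|A_i|$.

We consider games with finitely many states, a finite horizon, and deterministic transitions and rewards. In state $s$, the joint action $a$ gives the global reward $u(s,a)$ and leads to $s'(s,a)$. The step counter is part of the state. Let $V^*(s)$ be the largest cumulative reward from $s$, and put

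$$W_s=\{a: u(s,a)+V^*(s'(s,a))=V^*(s)\}.$$

The cumulative reward is maximal exactly when each joint action played lies in the set $W_s$ of its state.

*2.2. Repeated Games.* A repeated game has one reward function $u:A\to\mathbb R$, with set of maximizers $W$. Put $r=\mathbf 1_W$. For mixed strategies $x=(x^1,\dots,x^n)$, define

$$R(x)=\sum_{a\in A}r(a)\prod_i x^i_{a_i},\qquad f^i_b(x)=\frac{\partial R}{\partial x^i_b}. \tag{1}$$

Thus $R$ is the probability of the maximal reward, and $f^i_b$ is that probability when agent $i$ plays $b$.

The game has *degree* Δ, where Δ ≥ 1, if $W$ is the set of maximizers of a sum $\tilde u$ of terms in which each agent shares a term with at most Δ others, its *neighbors*. Every game has degree $n-1$. The game is *pairwise* if, in addition, each term involves at most two agents, as in a coordination graph [13]. One may take $\tilde u=u$, but any function with the same maximizers will do. The agents do not know $\tilde u$.

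The game is *pair-determined* if $a\in W$ whenever each pair $(a_i,a_j)$ occurs in some $a^{ij}\in W$. Every two-agent game is pair-determined. So is every game whose reward is supermodular on a product of chains, because $W$ is then a sublattice and $a=\bigvee_i\bigwedge_{j\ne i}a^{ij}$.

## 3. TQR: A Thresholded Ratio Rule for Coordination of Multiple Agents

Fix κ > 0. Each agent has fixed weights $w_b>0$ and nonnegative Q-values $Q_b$, not all zero. We omit the agent index when it is clear. The agent computes the unique λ satisfying

$$\lambda=\kappa\sum_b y_b,\qquad y_b=\max\{w_bQ_b-\lambda,0\}, \tag{2}$$

and sets

$$z_b=\frac{y_b}{\sum_c y_c},\qquad x_b=\frac{w_bz_b}{\sum_c w_cz_c}. \tag{3}$$

The solution of (2) is unique because the left side increases in λ and the right side does not. It is continuous and piecewise linear in $Q$, and $y\ne0$. Hence $x$ is a locally Lipschitz function of $Q$. For two actions $\pm$ with equal weights,

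$$x_+-x_-=(1+2\kappa)\frac{Q_+-Q_-}{Q_++Q_-},\quad\text{clipped to }[-1,1]. \tag{4}$$

With κ = 0 and equal weights, (3) is the ratio rule of EAQR. The learning procedure is given in Algorithm 1.

```
for each agent, in parallel
    fix the weights w and positive initial Q-values
    repeat
        compute x from (2) and (3)
        for N_s games
            draw an intended action from x
            with probability ε, replace it by a uniform action
        for each action b
            F(b) = fraction of the plays of b that gave the largest
                   global reward seen so far (0 if b was not played)
        for each action b
            Q(b) = Q(b) + α[(1 − ε)F(b) + ε·mean(F) − Q(b)]
```

Algorithm 1: TQR for repeated games.

The target $(1-\varepsilon)F(b)+\varepsilon\,\mathrm{mean}(F)$ estimates the probability of the maximal reward when $b$ is the intended action.

## 4. Dynamics of TQR in Cooperative Repeated Games

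As in [1], we replace frequencies by probabilities and pass to continuous time:

$$\dot Q^i_b=f^i_b(x)-Q^i_b. \tag{5}$$

We take ε = 0 until Section 4.5. A trajectory is *admissible* if $R>0$ initially. This holds, for example, when each agent's products $w_bQ_b$ are nearly equal.

An *equilibrium* is a rest point with $R>0$. Its *support* is the box $S=\prod_iS_i$, where $S_i=\{b:x^i_b>0\}$. It is *optimal* if $S\subseteq W$, that is, if $R=1$. "Stable" means Lyapunov stable, and "almost every" refers to Lebesgue measure.

### 4.1. Convergence and Stability

This subsection applies to any $r:A\to[0,1]$. For vectors indexed by one agent's actions, put

$$\langle v,v'\rangle=\sum_bv_bv'_b+\kappa\Big(\sum_bv_b\Big)\Big(\sum_bv'_b\Big),\qquad \psi(v)=\langle v,v\rangle^{1/2}.$$

Products and quotients of vectors are taken componentwise. Define

$$\Phi(x)=\ln R(x)-\sum_i\ln\psi(x^i/w^i). \tag{6}$$

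Multiplying any $x^i$ by a positive number leaves Φ unchanged. By (2),

$$w_bQ_b=y_b+\kappa\sum_cy_c\qquad\text{whenever }y_b>0. \tag{7}$$

**Lemma 1.** *Along an admissible trajectory, Φ is nondecreasing. The limit set is a nonempty compact connected set of equilibria.*

*Proof.* Evaluate Φ at the unnormalized strategies $w^iy^i$. For almost every time, $y$ is differentiable, and $\dot y$ then vanishes outside the support of $y$. For any $v$ supported there, (5) and (7) give $\sum_bw_bf_bv_b=\langle\dot y+y,v\rangle$. As long as $R>0$, one agent therefore contributes to $\dot\Phi$ the amount

$$\frac{\langle\dot y+y,\dot y\rangle}{\langle\dot y+y,y\rangle}-\frac{\langle y,\dot y\rangle}{\langle y,y\rangle}
=\frac{\langle y,y\rangle\langle\dot y,\dot y\rangle-\langle y,\dot y\rangle^2}{\langle\dot y+y,y\rangle\,\langle y,y\rangle}. \tag{8}$$

Here $\langle\dot y+y,y\rangle=R\sum_bw_by_b>0$. By the Cauchy–Schwarz inequality, (8) is nonnegative and vanishes only if $\dot x^i=0$.

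The terms $\ln\psi$ in (6) are bounded on the simplices, so $R$ stays bounded away from zero. Since $\sum_bf^i_b\ge R$, so does $\sum_bQ^i_b$. Also, $Q$ is bounded. The limit set is thus compact, connected and invariant, and Φ is constant on it.

Along a full orbit in the limit set, $x$ is constant by (8). Equation (5) then has constant $f$, and its only solution bounded for all real times is $Q=f$. ∎

Now fix a support $S$ and let

$$\mu(a)=\frac{r(a)\prod_ix^i_{a_i}}{R(x)}.$$

This is the law of the joint action conditioned on the maximal reward. Its marginals are $\mu^i_b=x^i_bf^i_b/R$. On the other hand, (7) gives

$$\frac{x_bQ_b}{\sum_cx_cQ_c}=\hat\mu_b(z):=\frac{z_b(z_b+\kappa)}{\sum_cz_c^2+\kappa}. \tag{9}$$

Every equilibrium therefore satisfies

$$\mu^i=\hat\mu(z^i)\qquad\text{for all }i. \tag{10}$$

Conversely, a solution of (10) gives an equilibrium $Q=f(x)$ if $f^i_b=0$ for all $b\notin S_i$.

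Choose a reference action $b_0$ in each $S_i$. We use the coordinates $\xi_b=\ln(x_b/x_{b_0})$ and $\theta_b=\ln(z_b/z_{b_0})$. Their difference is $h_b=\ln(w_b/w_{b_0})$. A tangent vector is a family $g=(g^i)$ of functions on the sets $S_i$, taken modulo constants. At a solution of (10), define the quadratic forms

$$C(g)=\sum_i\operatorname{Var}_\mu g^i,\qquad K(g)=\sum_{i\ne j}\operatorname{Cov}_\mu(g^i,g^j),\qquad B(g)=\sum_iB_i(g^i),$$

where

$$B_i(g)=\min_{c\in\mathbb R}\frac{\psi(z(g-c))^2}{\psi(z)^2}=\frac{\psi(zg)^2}{\psi(z)^2}-(E_\mu g)^2. \tag{11}$$

The second equality holds because $\langle z,zg\rangle=\psi(z)^2E_\mu g$. The forms $B$ and $C$ are positive definite and block diagonal, and $K$ has zero diagonal blocks. We use the same letters for their matrices.

Replace $x$ by $xe^{tg}$ and expand to second order in $t$. The function $\ln R$ has gradient $(\mu^i)$ and Hessian $C+K$. The function $\sum_i\ln\psi$ has gradient $(\hat\mu(z^i))$ and Hessian $C+B$. Thus (10) says that $x$ is a critical point of Φ on its face, and the Hessian there is $K-B$. We say that $x$ *passes the test* if

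$$K\preceq B. \tag{12}$$

For κ = 0 one has $B=C$, and (12) becomes the spectral independence bound $\operatorname{Var}_\mu\sum_ig^i\le2\sum_i\operatorname{Var}_\mu g^i$.

**Lemma 2.** *(a) For any weights, every stable equilibrium passes the test.*

*(b) For almost every choice of weights, every equilibrium is hyperbolic and has a neighborhood on which the support is constant. For these weights, the equilibria that pass the test are asymptotically stable, and almost every admissible trajectory converges to one of them.*

We call the weights in (b) *regular*.

*Proof.* (a) If the test fails, there are strategies $x'$ arbitrarily close to $x$, with the same support and with $\Phi(x')>\Phi(x)$. They arise from nearby Q-values: put $w_bQ'_b=\lambda(1+z'_b/\kappa)$ on the support, and leave the other values unchanged. By Lemma 1, the trajectory from $Q'$ accumulates at equilibria with a larger value of Φ.

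On each face, the rational function $e^{2\Phi}$ has finitely many critical values. These equilibria therefore lie outside a fixed neighborhood of $Q$, so $Q$ is unstable.

(b) Fix $S$. Each marginal $\mu^i_b$ is either positive throughout the open face or identically zero, and in the latter case (10) has no solution.

The map $\hat\mu$ is a bijection of the open simplex. Its inverse is found by solving $z_b(z_b+\kappa)=c\mu_b$ for the unique $c>0$ that makes $\sum_bz_b=1$. Its Jacobian is nonsingular, so the inverse is smooth. Thus (10) determines θ as a smooth function of ξ, independently of the weights. It takes the form $H(\xi)=h$, where

$$H(\xi)=\xi-\theta(\xi),\qquad DH=(C+B)^{-1}(B-K). \tag{13}$$

By Sard's theorem, for almost every $h$ the matrix $B-K$ is nonsingular at all solutions, of which there are at most countably many. For each solution and each $b\notin S_i$, at most one value of $w_b$ gives $w_bf_b=\lambda$, since λ > 0. Exclude these null sets for all $S$. Near every equilibrium, the support is then constant and (5) is smooth.

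We now linearize (5). Variations of $Q$ that leave $x$ fixed have eigenvalue −1. On the quotient, write $g=\mathrm d\xi$. Differentiating (9) gives $Bg=C\,\mathrm d\ln Q$. Differentiating $\mu^i_b=x^i_bf^i_b/R$ gives $Kg=C\,\mathrm d\ln f$. Since $Q=f$ at the equilibrium, the linearized system is

$$B\dot g=(K-B)g. \tag{14}$$

Its eigenvalues are real and nonzero. They are all negative exactly when (12) holds.

The equilibria are isolated, so every admissible trajectory converges by Lemma 1. An equilibrium that fails the test has a local stable manifold of positive codimension. The time-$t$ maps of (5) are locally bi-Lipschitz, so its basin is a countable union of null sets. There are at most countably many such basins. ∎

### 4.2. Pairwise Games

**Theorem 1.** *Suppose that either the game is pairwise of degree Δ and κ ≥ 2Δ + 3, or the game is pair-determined and κ ≥ 3. Then, for any weights, every stable equilibrium of (5) is optimal. For almost every choice of weights, almost every admissible trajectory satisfies $R(x(t))=1$ for all sufficiently large $t$.*

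*Proof.* By Lemma 2, it suffices to show that a solution of (10) that passes the test has $S\subseteq W$.

For $i\ne j$, $b\in S_i$ and $c\in S_j$, put

$$e_{bc}=\frac{\mu(a_i=b,\ a_j=c)}{\mu^i_b\,\mu^j_c}-1.$$

This is the covariance of $g^i=\mathbf 1_b/\mu^i_b$ and $g^j=\mathbf 1_c/\mu^j_c$. By (9)–(11),

$$B_i(g^i)=\frac{(1+\kappa)\big(\sum_{b'}z_{b'}^2+\kappa\big)}{(z_b+\kappa)^2}-1\le\frac2\kappa+\frac1{\kappa^2},$$

and the same bound holds for $j$. Applying (12) to all linear combinations of $g^i$ and $g^j$ gives $e_{bc}^2\le B_i(g^i)B_j(g^j)$. Hence

$$|e_{bc}|\le\frac2\kappa+\frac1{\kappa^2}. \tag{15}$$

This bound holds however small the probabilities of $b$ and $c$ are, which is the purpose of the threshold.

If κ ≥ 3, then $e_{bc}>-1$. Every pair of actions in $S$ thus occurs in some optimal joint action. This settles the pair-determined case.

In the pairwise case, put χ = Δ + 1. Since κ ≥ 2χ + 1, (15) gives

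$$\chi|e_{bc}|\le\frac{4\chi^2+3\chi}{(2\chi+1)^2}<1.$$

For each pair of neighbors $i,j$, the table

$$\pi_{ij}(b,c)=\mu^i_b\,\mu^j_c\,(1+\chi e_{bc})$$

is therefore a strictly positive distribution on $S_i\times S_j$. Its marginals are $\mu^i$ and $\mu^j$.

By Vizing's theorem [20], the edges of a graph of maximum degree at most Δ can be partitioned into χ matchings, some possibly empty. Choose one of these matchings of the neighbor graph uniformly at random. Draw each matched pair from its table and each unmatched agent from its marginal, all independently. Let ν be the law of the resulting joint action. It gives positive probability to every point of $S$.

Each agent has the same marginal under ν as under μ. Two neighbors are matched with probability $1/\chi$ and are otherwise independent, so

$$\nu(a_i=b,\ a_j=c)=\mu^i_b\,\mu^j_c\,(1+e_{bc})=\mu(a_i=b,\ a_j=c).$$

Every term of $\tilde u$ thus has the same mean under ν as under μ. Since μ is supported on $W$, we obtain $E_\nu\tilde u=\max\tilde u$. Hence ν is supported on $W$, and $S\subseteq W$. ∎

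All seven repeated games of [1] are pair-determined, as are the games in its Theorem 1. The single value κ = 3 covers them all, including Cases 2, 5 and 6, where EAQR can fail. Requirements such as "exactly three of these four sensors focus on this cell" define pairwise games, because they can be expressed by squared penalties.

A finite κ also preserves freedom of action. Suppose that every agent has two actions and that a fraction $R_0$ of the joint actions is optimal. With equal weights, each agent that moves from the uniform strategy to a pure one lowers the second part of (6) by $\frac12\ln\big(1+\frac1{1+2\kappa}\big)\ge\frac1{4(\kappa+1)}$. No departure from the uniform strategy raises it. By Lemma 1 and continuity, if the weights and initial Q-values are sufficiently close to equal, at most $4(\kappa+1)\ln(1/R_0)+1$ agents end with a pure strategy.

### 4.3. Arbitrary Games

Pair marginals do not control terms involving three or more agents. We use random weights to handle these.

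**Theorem 2.** *Let the game have degree Δ, with terms of any order. Let the numbers $\ln w^i_b$ be independent and uniform on $[0,1]$. Suppose that $0<\delta<1$ and*

$$\kappa\ge120\,\Delta^2m^{\Delta+2}(n/\delta)^{1/3}. \tag{16}$$

*Then, with probability at least $1-\delta$, every stable equilibrium of (5) is optimal, and almost every admissible trajectory satisfies $R(x(t))=1$ for all sufficiently large $t$.*

The proof rests on an estimate that does not depend on the game.

**Lemma 3.** *Let κ ≥ 1 and draw the weights as in Theorem 2. Fix any game and any box $S$, and put $D=\sum_i(|S_i|-1)$. The probability that (10) has a solution with support $S$ that passes the test is at most $(60/\kappa)^D$.*

*Proof.* Let $X$ be the set of ξ for which $H(\xi)$ is a possible value of $h$ and (12) holds. The density of $h$ is at most 1. By the area formula, the probability is at most $\int_X|\det DH|\,\mathrm d\xi$.

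Fischer's inequality [21] bounds the determinant of a positive semidefinite matrix by the product of the determinants of its diagonal blocks. On $X$, it applies to $B-K$, whose diagonal blocks are the $B_i$. By (13),

$$0\le\det DH\le\prod_i\frac{\det B_i}{\det C_i}. \tag{17}$$

Consider an agent with $\ell=|S_i|\ge2$. For a probability vector $p$, the matrix $\operatorname{diag}(p)-pp^{\mathsf T}$ with one row and the corresponding column deleted has determinant $\prod_bp_b$. Consequently,

$$\det C_i=\prod_b\mu_b,\qquad \mathrm d\xi^i=\frac{\mathrm dx^i}{\prod_bx_b}.$$

In (11), choose $c=\sum_bz_bg_b$ and put $v=z(g-c)$. Then $\sum_bv_b=0$, so $B_i(g)\le\kappa^{-1}\sum_bv_b^2$. In the coordinates $b\ne b_0$, the map $g\mapsto v$ has determinant $\prod_bz_b$, and the form $\sum_bv_b^2$ has determinant $\ell$. Hence

$$\det B_i\le\ell\,\kappa^{-(\ell-1)}\prod_bz_b^2.$$

On $X$ we have $\mu_b\ge z_b/2$ by (9), and $x_b\ge z_b/e$ by (3). The simplex has volume $1/(\ell-1)!$. This agent therefore contributes to the integral a factor of at most

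$$\frac{\ell\,(2e)^\ell}{(\ell-1)!}\,\kappa^{-(\ell-1)}\le(60/\kappa)^{\ell-1}.$$

Multiplying over the agents proves the lemma. ∎

*Proof of Theorem 2.* The weights are regular with probability one. It suffices to bound the probability that a suboptimal equilibrium passes the test.

At such an equilibrium, call an agent *undecided* if $|S_i|\ge2$. Split the undecided agents into connected components of the neighbor graph. Each term of $\tilde u$ involves at most one component. On $S$, therefore, $\tilde u$ is a constant plus a sum of functions $\tilde u_U$, one for each component $U$.

Since $R>0$, the set $W\cap S$ is nonempty and consists of the maximizers of $\tilde u$ on $S$. Apart from the fixed actions, it is the product of the sets $W_U$ of maximizers of $\tilde u_U$ on $S_U=\prod_{i\in U}S_i$. Thus μ factorizes, and (10) and (12) hold separately for each game $W_U$.

Some component has $W_U\ne S_U$. It cannot consist of one agent, since all the marginals are positive. It cannot consist of two agents, by (15). So it has $k\ge3$ agents.

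The game $W_U$ is determined by $U$, the box $S_U$, and the actions of the neighbors of $U$ outside $U$. We count these choices in turn.

- There are at most $n\Delta^{2k-2}$ connected sets $U$ of size $k$, since each is covered by a walk of length $2k-2$.
- There are at most $m^{\Delta k}$ choices for the actions of the outside neighbors.
- Summing the bound of Lemma 3 over the supports gives, for each agent of $U$, a factor of at most
$$\sum_{\ell\ge2}\binom m\ell(60/\kappa)^{\ell-1}\le60m^2/\kappa.$$

Put $t=60m^{\Delta+2}/\kappa$. By (16), $\Delta^2t\le\frac12(\delta/n)^{1/3}$. The probability in question is at most

$$n\sum_{k\ge3}\Delta^{2k-2}t^k\le2n(\Delta^2t)^3\le\delta.\qquad∎$$

### 4.4. Lower Bounds

In this subsection all agents have actions $\pm1$. A *symmetric rule* sets $x_+-x_-=\phi(Q_+,Q_-)$, where $\phi(p,q)=-\phi(q,p)$ and φ is continuously differentiable near the positive diagonal. Its *sensitivity* is $L(q)=2q\,\partial_1\phi(q,q)$. Boltzmann exploration and EAQR are symmetric rules. By (4), TQR with equal weights has sensitivity $1+2\kappa$.

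**Theorem 3.** *In each of the following situations, (5) has an asymptotically stable suboptimal equilibrium.*

1. *For each odd Δ, in a certain pairwise game of degree Δ, under every symmetric rule with $0\le L<\Delta$.*
2. *In a certain three-agent game, under every symmetric rule.*
3. *In a certain game of degree 2, with probability at least 1/2, under TQR with the weights of Theorem 2, whenever $n$ is a multiple of 3 and $n\ge3\,(50(1+2\kappa))^6$.*
4. *For each κ, in a certain game with $O(\ln^2(2+\kappa))$ agents, with probability one, under TQR with the same weights.*

Theorem 1 needs only sensitivity $4\Delta+7$, so the first statement shows that it has the optimal order.

*Proof.* Write $\beta_i=x^i_+-x^i_-$.

**Case 1. The actions must be balanced.** Let $n=\Delta+1$ and $u=-(\sum_ia_i)^2$. Uniform play is an equilibrium, with all Q-values equal to $q=\binom n{n/2}2^{-n}<1$. To first order,

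$$f^i_\pm=q\Big(1\mp\frac1\Delta\sum_{j\ne i}\beta_j\Big).$$

The variables $d_i=(Q^i_+-Q^i_-)/(2q)$ have the linearization

$$\dot d_i=-d_i-\frac L\Delta\sum_{j\ne i}d_j.$$

Its eigenvalues are $-1-L$ and $-1+L/\Delta$. The sums $Q^i_++Q^i_-$ have eigenvalue −1. All of these are negative.

**Case 2. Three actions must have product 1.** Let $u=a_1a_2a_3$. Then $f^1_\pm=(1\pm\beta_2\beta_3)/2$, and similarly for the other agents. At $Q\equiv1/2$, the Jacobian is $-I$ and $R=1/2$.

The remaining cases use a common observation. Put $L=1+2\kappa$. Let $k$ agents mix, with $z^i_\pm=(1\pm\zeta_i)/2$. Fix the other agents at actions from which any single deviation makes the maximal reward impossible. Let $W'\subsetneq\{\pm1\}^k$ be the set of optimal completions. On this face,

$$\Phi=\ln Z(\zeta)-\frac12\sum_i\ln\Big(1+\frac{\zeta_i^2}L\Big)+\text{const},\qquad Z(\zeta)=\sum_{a\in W'}\prod_iw^i_{a_i}(1+a_i\zeta_i).$$

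Suppose that, for some $0<\rho<1$,

$$\ln Z\ \text{ varies by less than }\ \rho^2/(4L)\ \text{ on the cube }[-\rho,\rho]^k. \tag{18}$$

Then Φ is larger at the center of the cube than anywhere on its boundary, so it has an interior local maximum. This is a suboptimal equilibrium that passes the test. For regular weights, it is asymptotically stable.

**Case 3. There are many independent triples.** Let $u$ be the sum of $n/3$ disjoint copies of the game in Case 2. Let one triple mix, and fix the other triples at optimal actions. With $\eta_i=(w^i_+-w^i_-)/(w^i_++w^i_-)$, the function $Z$ is a constant multiple of

$$\prod_{i=1}^3(1+\eta_i\zeta_i)+\prod_{i=1}^3(\eta_i+\zeta_i).$$

Take $\rho=1/(50L)$. If all three $|\eta_i|\le\rho^2$, this expression is within $5\rho^3$ of 1 on the cube. Its logarithm then varies by at most $11\rho^3$, and (18) holds.

The triples meet this condition independently, each with probability at least $\rho^6$. Some triple meets it with probability at least $1-1/e$.

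**Case 4. The game contains a trap for every choice of weights.** Fix weights $\hat w\in[1,e]^{2k}$ for $k\ge2$ agents. Form a random set $W'$ by including each $a\in\{\pm1\}^k$ independently with probability

$$p(a)=\frac12\prod_i\frac{\min(\hat w^i_+,\hat w^i_-)}{\hat w^i_{a_i}}.$$

With the weights $\hat w$, the mean $EZ$ does not depend on ζ, and

$$\frac{Z(\zeta)}{EZ}-1=\sum_{I\subseteq\{1,\dots,k\}}c_I\prod_{i\in I}\zeta_i,\qquad c_I=2^{-k}\sum_a\Big(\frac{\mathbf 1_{W'}(a)}{p(a)}-1\Big)\prod_{i\in I}a_i.$$

By independence,

$$Ec_I^2\le4^{-k}\sum_a\frac1{p(a)}\le2\Big(\frac{1+e}4\Big)^k.$$

For $\rho=1/k$, it follows that $E\sum_I|c_I|\rho^{|I|}\le4(0.97)^k$. The set $W'$ is the whole cube with probability at most 1/2. By Markov's inequality, there is therefore a proper subset $W'_{\hat w}$ for which $|Z/EZ-1|\le16(0.97)^k$ on $[-\rho,\rho]^k$.

Changing each logarithmic weight by at most τ changes $\ln Z$ by at most $k\tau$. Take $\tau=1/(32Lk^3)$, and let $k$ be a sufficiently large constant multiple of $\ln(2L)$. Then (18) holds for all weights within logarithmic distance τ of $\hat w$.

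A grid of $O(Lk^3)^{2k}$ points $\hat w$ covers all possible weights. Label these points by binary strings of length $J=O(\ln^2(2L))$, and add $2J$ agents. Declare a joint action optimal when the added agents spell a label twice and the first $k$ agents play an element of the corresponding set $W'_{\hat w}$. A single deviation by an added agent destroys the repetition. The label nearest to the actual weights therefore gives the required equilibrium. ∎

### 4.5. Exploration and Finite Samples

For ε > 0, the model is (5) with $r(a)$ replaced by the probability $r_\varepsilon(a)$ of the maximal reward when $a$ is the intended joint action. Since $r_\varepsilon>0$, every trajectory is admissible.

**Theorem 4.** *Suppose that, for ε = 0, the weights are regular and every stable equilibrium is optimal. There is $\varepsilon_0>0$, depending on the game, κ and the weights, with the following property. For $0<\varepsilon<\varepsilon_0$ and almost every initial $Q$, the support of $x(t)$ lies in $W$ for all sufficiently large $t$.*

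*For such an initial $Q$ and any δ > 0, there is also a time $T$ such that, if α is small enough and then $N_s$ is large enough, the support in Algorithm 1 after $\lceil T/\alpha\rceil$ updates lies in $W$ with probability at least $1-\delta$.*

*Proof.* We first bound $R$ below at equilibria, uniformly for small ε. By (2) and (7), every Q-value at an equilibrium is at most $\Lambda R$, where $\Lambda=(1+1/\kappa)\max w/\min w$.

Conditioned on the maximal reward, an agent has explored with probability $\varepsilon\,\mathrm{mean}_b(Q_b)/R\le\varepsilon\Lambda$. It has intended $b$ with probability $x_bQ_b/R\le\Lambda x_b$. Suppose that $n\varepsilon\Lambda<1/2$. With positive conditional probability, no agent has then explored, and every intended action has $x_b\ge1/(2\Lambda M)$. Some member of $W$ consists of such actions, so

$$R\ge(1-\varepsilon)^n(2\Lambda M)^{-n}.$$

The equilibria for ε = 0 thus form a compact set of isolated points, which is finite. As ε → 0, equilibria can accumulate only at these points. By the implicit function theorem, each of them continues uniquely for small ε, with the same support and the same stability type. Lemma 1 and the last paragraph of the proof of Lemma 2 now give the first assertion.

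For the second assertion, choose $T$ so that $Q(T)$ lies in an open set on which the support is contained in $W$. Since the vector field is locally Lipschitz, the Euler iterates with step α converge to the trajectory on bounded time intervals as α → 0.

For fixed α, there are finitely many updates. Each action has probability at least $\varepsilon/m$. As $N_s\to\infty$, the maximal reward is therefore seen in the first batch with probability tending to one. By the law of large numbers, the iterates of Algorithm 1 converge in probability to the Euler iterates. ∎

## 5. Dynamics of TQR in Stochastic Games

As in EAQR, each agent now keeps Q-values for every state. These estimate the probability of obtaining the maximal cumulative reward from that state. The weights may also depend on the state.

For ε = 0, the probability $P_s$ of the maximal cumulative reward from $s$ satisfies

$$P_s=\sum_{a\in W_s}P_{s'(s,a)}\prod_ix^i_{s,a_i},$$

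with $P_s=1$ at terminal states. The model consists of one copy of (5) for each nonterminal state, with

$$r_s(a)=\mathbf 1_{W_s}(a)\,P_{s'(s,a)}. \tag{19}$$

**Theorem 5.** *Consider a finite-horizon game with deterministic transitions and rewards. Suppose that, at every nonterminal state, the weights are regular for the repeated game with optimal set $W_s$, and all stable equilibria of that game are optimal. Then, for almost every initial condition with all $P_s>0$, there is a finite time after which $P_s=1$ for every $s$.*

*Proof.* We use backward induction on the step counter. The claim for each state is that $P_s(t)$ is positive, locally Lipschitz, and eventually equal to 1.

The dynamics at later states do not depend on $Q_s$. Fix their initial values so that the claim holds for them, with $P_{s'}=1$ from time $T$ onward. In the computation (8) for state $s$, the time dependence of (19) adds the term $\partial_tR/R$. This term is at least $-\max_{s'}|\dot P_{s'}/P_{s'}|$, which is bounded on $[0,T]$. Hence $P_s$ remains positive on $[0,T]$.

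After time $T$, the Q-values at $s$ follow the repeated-game model for $W_s$ exactly. By Lemma 2, the claim holds at $s$ unless $Q_s(T)$ lies in a null set. The map $Q_s(0)\mapsto Q_s(T)$ is locally bi-Lipschitz, so the exceptional values of $Q_s(0)$ also form a null set. Fubini's theorem completes the induction. ∎

By Theorem 1, the hypothesis holds in every such game with two agents, for κ = 3 and almost all weights. This value does not depend on the horizon or on the numbers of states and actions. For more agents, Theorem 1 or Theorem 2 can be applied to each $W_s$. In the latter case, δ is divided by the number of states.

## 6. Conclusions

For deterministic rewards, the Q-values of EAQR carry enough information for optimal coordination, however many optimal joint actions there are. In pairwise games, a threshold parameter proportional to the degree suffices. Higher-order interactions defeat every smooth symmetric rule. Private random weights overcome them, at the price of a parameter that must grow with the size of the team.

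Three questions remain. First, the bounds in the last two rows of Table 1 do not match. Second, Theorem 4 gives no explicit bounds on ε, α or $N_s$, and the number of samples must be large when the maximal reward is rare. Third, with random rewards or transitions, the most likely way to obtain the largest reward need not maximize the mean, so a different learning signal is needed.
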